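# Exact Event-Based Learning via ADMM: A Critical Trigger Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the randomized event-based ADMM of Er, Trimpe and Muehlebach. A link transmits when its variable has changed by more than a fixed threshold, and otherwise with probability $p$. The known guarantees leave an error proportional to the threshold. We ask whether the random transmissions remove this error. For smooth strongly convex problems that are regular at the solution, the answer changes at $p=1-1/\sqrt2$. (i) Above this value, the iterates converge almost surely to the exact solution, for every threshold and step-size, once the number of agents exceeds a bound that depends only on $p$. With the usual tuning, the asymptotic rate is $1-\Theta(1/\sqrt\kappa)$, where $\kappa$ is the condition number. (ii) At or below this value, and for every number of agents, there is a problem on which the error stays of the order of the threshold infinitely often. No step-size then gives a worst-case rate better than $1-O(1/\kappa)$.

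## 1 Introduction

In distributed learning, agents with different data minimize a common objective by exchanging messages. Event-based methods save messages by withholding those that differ little from the previous one. With a fixed threshold, small discrepancies can go uncorrected, and convergence is guaranteed only to a neighborhood of the solution.

Er et al. (2024) combine this rule with the Alternating Direction Method of Multipliers (ADMM) and prove accelerated convergence to such a neighborhood. They also propose a randomized protocol, in which a link below its threshold transmits with probability $p_{\rm trig}$. They report that it often performs better, but their bounds do not distinguish the two protocols.

This raises the question of whether the randomized protocol has an error floor at all. Every discrepancy is eventually communicated, so one might expect exact convergence for all $p_{\rm trig}>0$. However, the agents keep updating their multipliers against outdated information while they wait. We show that the waiting acts as a momentum term with coefficient $(1-p_{\rm trig})^2$, and that ADMM tolerates this term precisely when the coefficient is below $1/2$.

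**Related Work:** Constant thresholds give convergence to a neighborhood in Kia et al. (2015) and Er et al. (2024). Exact convergence is obtained by letting the threshold vanish (Liu et al., 2019; Er et al., 2024), or by adapting it and choosing a penalty of the order of the smoothness constant (Cummins et al., 2025).

The closest results on random communication are those of Iutzeler et al. (2013) and Bastianello et al. (2021). Their versions of ADMM converge for all positive activation probabilities, and the latter also prove a local linear rate for twice continuously differentiable strongly convex costs. Those methods freeze a variable when its message is missing, which makes them random coordinate updates of an averaged operator. The algorithm studied here lacks this structure, and our second theorem shows that their conclusion fails for it. Critical probabilities are familiar from networked estimation (Sinopoli et al., 2004), where they depend on the plant.

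Our proofs use several existing ideas. Mitliagkas et al. (2016) observed that geometric delays induce momentum in stochastic gradient descent. We analyze the mean dynamics with a multiplier in the tradition of Zames and Falb (1968) and Lessard et al. (2016). We treat a random link as its mean plus noise, as in Elia (2005). The negative result adapts the phase-averaging expansion of Pastur and Figotin (1992) and uses subharmonicity of Lyapunov exponents, following Herman (1983).

**Contributions:**

**(i)** We prove exact convergence at an accelerated asymptotic rate with a fixed threshold. The required number of agents is independent of the dimension, the condition number and the data.

**(ii)** We prove a matching negative result, which holds almost surely and for every number of agents.

**(iii)** We allow different uplink and downlink probabilities $p_d,p_z$. The critical curve is $(1-p_d)(1-p_z)=1/2$. We also give an explicit sufficient condition for small networks.

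**Outline:** Sec. 2 states the algorithm and the critical probability. Sec. 3 derives the dynamics near the solution. Sec. 4 gives the general theorems, and Sec. 5 evaluates them for specific probabilities. The proofs are in App. A–D.

## 2 Randomized Event-Based Distributed Learning

We consider
$$\min_{z\in\mathbb R^n}\ \sum_{i=1}^N f^i(z)+g(z).$$

**Assumption 2.1.** Each $f^i$ is $m$-strongly convex and $L$-smooth. The function $g$ is proper, closed and convex.

Let $\kappa=L/m$ and let $\rho>0$ be the step-size. Write $P_i=\operatorname{prox}_{f^i/\rho}$ and $P_g=\operatorname{prox}_{g/(N\rho)}$. For families $a=(a^i)_{i\le N}$, we write $\bar a$ for the average and set $\langle a,b\rangle=\frac1N\sum_i a^{i\top}b^i$ and $\|a\|^2=\langle a,a\rangle$. A single vector is identified with a constant family.

The following is Algorithm 1 of Er et al. (2024) with relaxation $\alpha=1$. There are no packet drops and hence no resets. We take all random decisions, called *coins*, to be independent across links and rounds.

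> **Algorithm 1: Randomized event-based ADMM**
>
> **Require:** thresholds $\Delta^d,\Delta^z\in(0,\infty)$, probabilities $p_d,p_z\in(0,1]$, vectors $d_0^i$.
>
> Set $\hat d_0^i=d_0^i$ and $\hat z_0^i=z_0=P_g(\bar d_0)$. For $k=0,1,\dots$:
>
> 1. Agent $i$ computes $u_k^i=d_k^i-\hat z_k^i$, $\ x_{k+1}^i=P_i(\hat z_k^i-u_k^i)$ and $d_{k+1}^i=x_{k+1}^i+u_k^i$.
> 2. If $|d_{k+1}^i-\hat d_k^i|>\Delta^d$ or a coin of bias $p_d$ succeeds, then $\hat d_{k+1}^i=d_{k+1}^i$. Otherwise $\hat d_{k+1}^i=\hat d_k^i$.
> 3. The server computes $z_{k+1}=P_g(\zeta_{k+1})$, where $\zeta_k:=\frac1N\sum_i\hat d_k^i$.
> 4. If $|z_{k+1}-\hat z_k^i|>\Delta^z$ or a coin of bias $p_z$ succeeds, then $\hat z_{k+1}^i=z_{k+1}$. Otherwise $\hat z_{k+1}^i=\hat z_k^i$.

The original protocol has $p_d=p_z=p_{\rm trig}$. Let $z_*$ be the minimizer and $d_*^i=z_*-\nabla f^i(z_*)/\rho$. The state $\Xi_k=(d_k,\hat d_k,\hat z_k)$ has the equilibrium $\Xi_*=(d_*,d_*,z_*)$. We measure the error by
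$$e_k=\max\Big\{|z_k-z_*|,\ \max_i|d_k^i-d_*^i|\Big\}.$$
A round is *full* if all of its $2N$ coins succeed.

**Proposition 2.2.** *Under Assumption 2.1, the sequence $\Xi_k$ is bounded by a deterministic constant. For every neighborhood of $\Xi_*$, there is a $j$ such that any $j$ consecutive full rounds end in that neighborhood.*

The proof is in App. A. The long-run behavior is therefore decided near the solution, where we impose a regularity condition.

**Assumption 2.3.** Each $\nabla f^i$ is differentiable at $z_*$, and $P_g$ is differentiable at $\bar d_*$.

The condition on $g$ holds for $g=0$, twice differentiable regularizers, affine constraints, and the LASSO penalty under strict complementarity.

Call $p_{\rm trig}$ *exact for $N$ agents* if $z_k\to z_*$ almost surely for every problem and step-size satisfying both assumptions, all thresholds and all initial conditions. Let $p_c(N)$ be the infimum of the $p$ for which every value in $(p,1]$ is exact. The following is a consequence of Thm. 4.1 and 4.2.

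**Corollary 2.4.** *No $p_{\rm trig}\in(0,1-1/\sqrt2\,]$ is exact for any $N$. Moreover,*
$$1-\frac1{\sqrt2}<p_c(N)\le\frac78\quad\text{for all }N,\qquad \lim_{N\to\infty}p_c(N)=1-\frac1{\sqrt2}.$$

## 3 Randomized Event-Based ADMM as a Dynamical System

We use the notation
$$r_d=1-p_d,\quad r_z=1-p_z,\quad \beta=r_dr_z,\quad \gamma=p_dp_z,\quad \theta=\min\{m/\rho,\ \rho/L\},$$
and $\delta a_k=a_{k+1}-a_k$ for any sequence. Let
$$H_i=\nabla^2f^i(z_*)/\rho,\qquad K_i=H_i(I+H_i)^{-1},$$
and let $\Pi$ be the Jacobian of $P_g$ at $\bar d_*$. Then $\theta I\preceq H_i\preceq\theta^{-1}I$. Since $P_g$ is the gradient of a $1$-smooth convex function, $\Pi$ is symmetric with $0\preceq\Pi\preceq I$. We write $Ka$ for the family $(K_ia^i)_i$.

Near $\Xi_*$ no threshold is exceeded, and only the coins cause transmissions. We shift $\Xi_*$ to the origin and linearize. The resulting *linear system* is
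$$d_{k+1}=Kd_k+(I-2K)\hat z_k,\qquad z_k=\Pi\zeta_k, \tag{1}$$
with $\hat d^i$ and $\hat z^i$ refreshed whenever their coins succeed.

In this system, put $x_{k+1}=(I-K)(2\hat z_k-d_k)$ and $y_k^i=H_ix_k^i$. Then
$$x_{k+1}+y_{k+1}=2\hat z_k-d_k,\qquad d_{k+1}=\hat z_k-y_{k+1},\qquad \delta d_k=x_{k+1}-\hat z_k, \tag{2}$$
$$\max\{\theta\|x_k\|^2,\ \theta\|y_k\|^2,\ \|Kx_k\|^2\}\le\langle x_k,y_k\rangle. \tag{3}$$

Replacing the coins by their expectations gives the *mean system* $X_{k+1}=\mathcal AX_k$. Its state is $X=(\zeta,d,\hat z)$, with $\|X\|^2=|\zeta|^2+\|d\|^2+\|\hat z\|^2$. It consists of (1) and
$$\zeta_{k+1}=r_d\zeta_k+p_d\bar d_{k+1},\qquad \hat z_{k+1}^i=r_z\hat z_k^i+p_z\Pi\zeta_{k+1}. \tag{4}$$

If $g=0$ and all $\hat z_k^i$ equal $w_k$, the mean system becomes
$$y_{k+1}=K(y_k+2w_k-w_{k-1}),\qquad w_{k+1}=w_k+\beta(w_k-w_{k-1})-\gamma\bar y_{k+1}.$$
This is the iteration of Chambolle and Pock (2011) with added momentum $\beta$. At $\beta=1/2$, the extrapolated variable $q_k=2w_k-w_{k-1}$ obeys $q_{k+1}=q_k-2\gamma\bar y_{k+1}$. The momentum has then cancelled the extrapolation that stabilizes the method.

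## 4 Convergence Analysis

The following theorems are proved in App. C and App. D, respectively.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.3 hold. Suppose that either*

*(a) $\beta<1/2$ and $N\ge N_0(p_d,p_z)$, or*

*(b) $\displaystyle\frac{2r_z}{p_z}+\frac{(1+p_d)\,r_d}{N(1-\sqrt{r_d})^2}<1$.*

*Then, for all thresholds and initial conditions, almost surely the thresholds are exceeded only finitely often and*
$$\limsup_{k\to\infty}e_k^{1/k}\le1-c\,\theta .$$
*In case (a), $N_0$ and $c>0$ depend only on $(p_d,p_z)$ and are uniform on compact subsets of $\{(p_d,p_z)\in(0,1]^2:\beta<1/2\}$. In case (b), $c>0$ depends only on $(p_d,p_z)$ and the slack in the inequality.*

**Theorem 4.2.** *Let $N\ge1$ and $p_d,p_z\in(0,1)$ satisfy*
$$1-2\beta<\tfrac1{12}(1-\beta)^2\beta^{2N}\gamma^{4N-1}, \tag{5}$$
*which holds in particular if $\beta\ge1/2$. There is a constant $C_1=C_1(p_d,p_z,N)$ with the following properties, for all thresholds.*

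*(a) If $C_1m\le\rho\le L/C_1$, there is a problem in $\mathbb R^2$ satisfying Assumptions 2.1 and 2.3 such that, for Lebesgue-almost every $d_0$, almost surely*
$$z_k\not\to z_*\qquad\text{and}\qquad\limsup_{k\to\infty}e_k\ge\tfrac12\min\{\Delta^d,\Delta^z\}.$$

*(b) For every $\rho>0$, there are a problem satisfying both assumptions and a set of initial conditions of positive measure for which $\limsup_k e_k^{1/k}\ge1-C_1/\kappa$ almost surely.*

We add four remarks.

**(i)** For $\rho=\sqrt{mL}$, Thm. 4.1 gives the rate $1-c/\sqrt\kappa$. This is the order obtained by Er et al. (2024), now asymptotically and without the additive error. Apart from $c$, the rate $1-c\theta$ cannot be improved (App. D.4).

**(ii)** Under Thm. 4.1, the long-run communication load is a fraction $(p_d+p_z)/2$ of full communication, regardless of the thresholds.

**(iii)** If the server always transmits, then $\beta=0$. Any uplink probability $p_d>0$ then suffices in a large enough network.

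**(iv)** In the problem of Thm. 4.2(a), all agents have the same quadratic objective and $g$ imposes one linear constraint. The failure is therefore not caused by heterogeneous data.

## 5 Examples

The table evaluates the theorems for $p_d=p_z=p_{\rm trig}$.

| $p_{\rm trig}$ | $\beta$ | Conclusion |
|---|---|---|
| $0.1$ | $0.81$ | not exact for any $N$ |
| $0.2$ | $0.64$ | not exact for any $N$ |
| $0.3$ | $0.49$ | exact for all large $N$ |
| $0.7$ | $0.09$ | exact for all $N\ge18$ |
| $\ge7/8$ | $\le1/64$ | exact for all $N$ |

The values $0.1$, $0.2$ and $0.7$ occur in the experiments of Er et al. (2024). Those experiments train neural networks and lie outside our assumptions.

## 6 Conclusion

Random transmissions can remove the error floor of event-based ADMM while preserving its accelerated rate. In large networks, they do so on all regular problems if and only if $(1-p_d)(1-p_z)<1/2$.

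**Limitations:** The rate is asymptotic. The proof reaches a neighborhood of the solution by waiting for a run of full rounds, so it gives no useful bound on the transient. The constants $N_0$ and $C_1$ are not computed. The analysis requires $\alpha=1$, exact local minimization and Assumption 2.3, and the counterexample uses $g\neq0$.

**Discussion:** The exact value of $p_c(N)$ for finite $N$ remains open, as does the critical probability without regularity at the solution.

## References

- N. Bastianello, R. Carli, L. Schenato, M. Todescato. Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence. *IEEE Trans. Autom. Control*, 2021.
- A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.
- M. Cummins, G. D. Er, M. Muehlebach. Controlling participation in federated learning with feedback. *L4DC*, 2025.
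- N. Elia. Remote stabilization over fading channels. *Systems Control Lett.*, 2005.
- G. D. Er, S. Trimpe, M. Muehlebach. Distributed event-based learning via ADMM. arXiv:2405.10618, 2024.
- H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.*, 1960.
- P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Autom. Control*, 2017.
- M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.*, 1983.
- F. Iutzeler, P. Bianchi, P. Ciblat, W. Hachem. Asynchronous distributed optimization using a randomized alternating direction method of multipliers. *CDC*, 2013.
- S. Kia, J. Cortés, S. Martínez. Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. *Automatica*, 2015.
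- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- Y. Liu, W. Xu, G. Wu, Z. Tian, Q. Ling. Communication-censored ADMM for decentralized consensus optimization. *IEEE Trans. Signal Process.*, 2019.
- I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré. Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774, 2016.
- L. Pastur, A. Figotin. *Spectra of Random and Almost-Periodic Operators*. Springer, 1992.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan, S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Autom. Control*, 2004.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

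## A Proof of Prop. 2.2

Let $R_i=2P_i-I$. Step 1 of the algorithm reads
$$d_{k+1}^i=\tfrac12d_k^i+\tfrac12R_i(2\hat z_k^i-d_k^i).$$
The map $R_i$ is Lipschitz with constant $\max\{\frac{L-\rho}{L+\rho},\frac{\rho-m}{\rho+m}\}\le\frac{1-\theta}{1+\theta}$ (Giselsson and Boyd, 2017). The map $d\mapsto(2P_g(\bar d)-d^i)_i$ is nonexpansive, since it applies $2P_g-I$ to the average and negates the deviations from it. Hence the exact iteration, in which $\hat z_k^i=P_g(\bar d_k)$, contracts with factor $1/(1+\theta)$.

The thresholds guarantee $|\hat z_k^i-P_g(\bar d_k)|\le\Delta^d+\Delta^z$, so
$$\|d_{k+1}-d_*\|\le\frac{\|d_k-d_*\|}{1+\theta}+\Delta^d+\Delta^z.$$
This bounds $d_k$, and hence $\Xi_k$. After one full round, further full rounds perform the exact iteration, which proves the second claim. ∎

## B Dissipation in the Mean System

In App. B and C, the constants $C$ and $c'>0$ may change from line to line and have only the dependence stated in Thm. 4.1. In this section $\beta<1/2$. For a sequence of states, define
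$$\mathcal D=\sum_{k\ge0}\big(\|\delta X_k\|^2+\theta\|X_k\|^2+\|Kz_k\|^2\big).$$

**Lemma B.1.** *If $X_{k+1}=\mathcal AX_k+E_k$, then $\mathcal D^{1/2}\le C\big(\|X_0\|+\sum_k\|E_k\|\big)$.*

*Proof.* We first assume $E_k=0$ and $\hat z_0^i=p_z\Pi\zeta_0$ for all $i$.

*Step 1: an inequality along trajectories.* Let $v_k=p_z\sum_{j=0}^kr_z^{k-j}\zeta_j$, with $v_k=0$ for $k<0$. Then $\hat z_k^i=w_k:=\Pi v_k$. Put
$$q_k=2w_k-w_{k-1},\qquad b_k=v_k-(r_d+r_z)v_{k-1}+\beta v_{k-2}-\gamma w_{k-1}.$$
By (2) and (4), for $k\ge1$ and all $i$,
$$b_k=-\gamma\bar y_k,\qquad q_k=\delta y_k^i+x_{k+1}^i.$$

Let $\mu\in(0,\frac12)$ and $W_k=\frac12\|y_k\|^2+\frac12(\frac12-\mu)\langle x_k,y_k\rangle$. Since each $H_i$ is symmetric and positive definite,
$$2\langle y_k,x_{k+1}\rangle\ge-\langle x_k,y_k\rangle-\langle x_{k+1},y_{k+1}\rangle.$$
Therefore
$$\big\langle(\tfrac12+\mu)y_{k+1}+(\tfrac12-\mu)y_k,\ q_k\big\rangle\ge\delta W_k+\mu\|\delta y_k\|^2+2\mu\langle x_{k+1},y_{k+1}\rangle.$$
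We multiply by $\gamma$ and use $\gamma\|\delta y_k\|^2\ge|\delta b_k|^2/\gamma\ge|\delta b_k|^2$. This gives
$$\gamma\,\delta W_k+\frac{\gamma\mu}8\|\delta y_k\|^2+2\gamma\mu\langle x_{k+1},y_{k+1}\rangle+Q_k\le0, \tag{6}$$
where
$$Q_k=\big\langle\tfrac12(b_{k+1}+b_k)+\mu\,\delta b_k,\ q_k\big\rangle+\tfrac{7\mu}8|\delta b_k|^2.$$

*Step 2: positivity of $Q$ at each frequency.* The form $Q_k$ splits along an orthonormal eigenbasis of $\Pi$. Take $v_k=\lambda^kv$, with $\lambda=e^{\mathrm i\omega}$, $|v|=1$ and $\Pi v=\sigma v$, and use real parts of Hermitian products. Since $r_d+r_z=1+\beta-\gamma$, we have $b_k=Zv_k$ with
$$Z=(1-\lambda^{-1})(1-\beta\lambda^{-1})+\gamma(1-\sigma)\lambda^{-1}.$$
Hence $Q_k=\sigma G_0+\mu F$, where
$$G_0=\operatorname{Re}\big[\tfrac12(\lambda+1)(2-\lambda)Z\big]=(1-2\beta)\sin^2\omega+\tfrac12\gamma(1-\sigma)(1+\cos\omega),$$
$$F=\sigma G_1+\tfrac78|\lambda-1|^2|Z|^2,\qquad G_1=\operatorname{Re}\big[(\lambda-1)(2-\lambda)Z\big].$$

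The function $G_1$ is an even trigonometric polynomial that vanishes at $\omega=0$, so $|G_1|\le C|\lambda-1|^2$. At $\lambda=-1$ we have $Z\ge1+\sigma$, and thus $F=Z(\frac72Z-6\sigma)\ge1$. By uniform continuity, $F\ge\frac12$ on an arc around $-1$ that is independent of $\sigma,\beta,\gamma$. Outside this arc, $\sin^2\omega\ge c'|\lambda-1|^2$. As $\beta<\frac12$, we can fix $\mu$ so small that, for all $\omega$ and $\sigma$,
$$Q_k\ge c'\sigma|\lambda-1|^2\ge c'|\delta w_k|^2. \tag{7}$$

*Step 3: $\mathcal A$ has spectral radius below one.* Suppose $\mathcal AX=\lambda X$ with $|\lambda|=1$. By (4), $\hat z^i=\Pi v$ with $v=p_z\lambda\zeta/(\lambda-r_z)$. Step 1 applies to $X_k=\lambda^kX$ and $v_k=\lambda^kv$, and $\delta W_k=0$. Then (6) and (7) give $x_k=y_k=0$. It follows in turn that $q_k$, $w_k$, $d_k$ and $\zeta_k$ vanish, so $X=0$.

This argument holds for all symmetric $K_i$ with spectrum in $(0,1)$. Move each $K_i$ linearly to $I/2$. No eigenvalue of $\mathcal A$ meets the unit circle along the way. At the end, $\mathcal A$ is block triangular with eigenvalues $\frac12$, $r_d$ and $r_z$, which proves the claim.

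*Step 4: summation.* All sequences decay exponentially. Parseval's identity and (7) give $\sum_{k\in\mathbb Z}Q_k\ge c'\sum_k|\delta w_k|^2$. The terms $Q_{-1},Q_0,W_1$ are $O(\|X_0\|^2)$, and $Q_k=0$ for $k<-1$. Summing (6) yields
$$\sum_{k\ge1}\big(|\delta w_{k-1}|^2+\|\delta y_k\|^2+\langle x_k,y_k\rangle\big)\le C\|X_0\|^2.$$
By (2), $\delta d_k=\delta w_{k-1}-\delta y_k$, $\ w_k=x_{k+1}-\delta d_k$ and $d_{k+1}=w_k-y_{k+1}$. Together with (3), these bound the sums of $\|\delta d_k\|^2$, $\|Kw_k\|^2$, $\theta|w_k|^2$ and $\theta\|d_k\|^2$ by $C\|X_0\|^2$.

The terms in $\zeta$ are bounded through the stable filter in (4). The term $\|Kz_k\|^2$ is bounded through $p_zz_k=w_k-r_zw_{k-1}$. Thus $\mathcal D\le C\|X_0\|^2$.

*Step 5: the general case.* The quantity $\mathcal D^{1/2}$ is a seminorm on sequences. By superposition, the lemma holds whenever $X_0$ and all $E_k$ have the form $\hat z^i=p_z\Pi\zeta$.

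For a free trajectory with arbitrary $X_0$, subtract the sequence whose only nonzero entries are $\hat z_k^i=r_z^k(\hat z_0^i-p_z\Pi\zeta_0)$. The remainder has an initial state and inputs of the required form, with norms summing to at most $C\|X_0\|$. This proves the lemma for all free trajectories. A second superposition covers arbitrary $E_k$. ∎

A disturbance of a single downlink requires sharper estimates.

**Lemma B.2.** *Let $X_k=\mathcal A^kX_0$, where the only nonzero entry of $X_0$ is $\hat z_0^j=\xi$. Then*
$$\sum_k|\delta z_k|^2\le\frac CN\Big(|K_j\xi|^2+\frac{|\xi|^2}N\Big),\qquad \sum_k\|K\delta z_k\|^2\le CN^{-4/3}|\xi|^2.$$

*Proof.* We compare $X_k$ with sequences $X_k^\circ$ whose only nonzero entries are $\hat z_k^{\circ j}=r_z^k\xi$ and $d_k^{\circ j}$, with $d_0^{\circ j}=0$. The difference $X_k-X_k^\circ$ starts at zero and has the same $z_k$ as $X_k$. It is driven by $E_k=\mathcal AX_k^\circ-X_{k+1}^\circ$.

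First take $d_{k+1}^{\circ j}=r_z^k(I-2K_j)\xi$. The $d^j$-entry of $E_k$ is $K_jd_k^{\circ j}$, and its other $d$-entries vanish. Its $\zeta$- and $\hat z$-entries have size at most $(|d_k^{\circ j}|+r_z^k|\xi|)/N$. Thus
$$\sum_k\|E_k\|\le C\big(|K_j\xi|/\sqrt N+|\xi|/N\big),$$
and Lemma B.1 gives the first bound.

Next take $d_{k+1}^{\circ j}=K_jd_k^{\circ j}+r_z^k(I-2K_j)\xi$. Then $|d_k^{\circ j}|\le|\xi|/p_z$, the $d$-entries of $E_k$ vanish, and $\|E_k\|\le C|\xi|/N$. Applying Lemma B.1 to the first $J$ inputs gives
$$\sum_{k<J}|\delta z_k|^2\le CJ^2|\xi|^2/N^2.$$

Lemma B.1 also gives $\sum_k\|\delta X_k\|^2\le C|\xi|^2/N$. Hence some $k_0<J$ satisfies $\|\delta X_{k_0}\|^2\le C|\xi|^2/(NJ)$. The differences $(\delta X_k)_{k\ge k_0}$ are themselves a free trajectory, so
$$\sum_{k\ge k_0}\|K\delta z_k\|^2\le C|\xi|^2/(NJ).$$
Choosing $J=\lceil N^{1/3}\rceil$ gives the second bound. ∎

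## C Proof of Thm. 4.1

Let $\|\Xi\|^2=\|d\|^2+\|\hat d\|^2+\|\hat z\|^2$.

**Proposition C.1.** *Under (a) or (b), the linear system satisfies $\theta\sum_{k\ge0}\mathbb E\|\Xi_k\|^2\le C\|\Xi_0\|^2$ for every $\Xi_0$.*

*Proof.* Since $\mathbb E\|\hat d_{k+1}\|^2=r_d\mathbb E\|\hat d_k\|^2+p_d\mathbb E\|d_{k+1}\|^2$, it suffices to treat $d$ and $\hat z$. Fix a horizon $T$, put $I_0=\|\Xi_0\|^2$, and define
$$\Sigma_d=\sum_{k<T}\mathbb E\|\delta d_k\|^2,\qquad \Sigma_z=\sum_{k<T}\mathbb E|\delta z_k|^2,\qquad \Sigma_K=\sum_{k<T}\mathbb E\|K\delta z_k\|^2.$$

Let $B_k^{d,i},B_k^{z,i}\in\{0,1\}$ be the coins. The linear system obeys (4) with $\bar\chi_{k+1}$ added to the first equation and $\xi_{k+1}^i$ to the second, where
$$\chi_{k+1}^i=(B_{k+1}^{d,i}-p_d)(d_{k+1}^i-\hat d_k^i),\qquad \xi_{k+1}^i=(B_{k+1}^{z,i}-p_z)(z_{k+1}-\hat z_k^i).$$
Order the coins by round, with uplinks first. Each noise vector is a centered coin times a function of earlier coins. These vectors are therefore centered and mutually uncorrelated.

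Consider a link with signal $a_k$, held value $\hat a_k$ and coins $B_k$ of failure probability $r$. The discrepancy $h_k=a_{k+1}-\hat a_k$ obeys
$$h_{k+1}=(1-B_{k+1})h_k+\delta a_{k+1},$$
and $B_{k+1}$ is independent of $h_k$. Minkowski's inequality gives
$$\Big(\sum_{k<T}\mathbb E|h_k|^2\Big)^{1/2}\le\frac{|a_0-\hat a_0|+\big(\sum_{k<T}\mathbb E|\delta a_k|^2\big)^{1/2}}{1-\sqrt r}.$$
We apply this to $d^i$, $z$ and $K_iz$. With sums over $1\le k\le T$,
$$\sum\mathbb E|\bar\chi_k|^2\le\frac{p_dr_d\,(\sqrt{2I_0}+\sqrt{\Sigma_d})^2}{N(1-\sqrt{r_d})^2}, \tag{8}$$
$$\sum\mathbb E\|\xi_k\|^2\le C(I_0+\Sigma_z),\qquad \sum\mathbb E\|K\xi_k\|^2\le C(I_0+\Sigma_K). \tag{9}$$

*Case (a).* The process $X_k$ is the sum of the mean trajectory and the responses of the mean system to each $\bar\chi_k$ and each $\xi_k^j$. Expected quadratic sums add over these responses, because the noise vectors are uncorrelated.

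The vector $\bar\chi_k$ displaces the state by at most $\sqrt2|\bar\chi_k|$, and $\xi_k^j$ displaces it by $|\xi_k^j|/\sqrt N$. Lemmas B.1 and B.2, with (8) and (9), give
$$\begin{aligned}
\Sigma_d+\theta\sum_{k<T}\mathbb E\|X_k\|^2&\le C\big(I_0+\Sigma_d/N+\Sigma_z\big),\\
\Sigma_z&\le C\big(I_0+\Sigma_d/N+\Sigma_K+\Sigma_z/N\big),\\
\Sigma_K&\le C\big(I_0+\Sigma_d/N+N^{-1/3}\Sigma_z\big).
\end{aligned}$$
For large $N$, the first line implies $\Sigma_d\le C(I_0+\Sigma_z)$. The other two then imply $\Sigma_z\le CI_0+CN^{-1/3}\Sigma_z$. Thus $\Sigma_z\le CI_0$ for $N\ge N_0$, and the first line proves the claim as $T\to\infty$.

*Case (b).* Put $\Sigma_{xy}=\sum_{k<T}\mathbb E\langle x_{k+1},y_{k+1}\rangle$ and $\Phi_k=2\mathbb E\langle\hat z_k,\hat z_k-d_k\rangle$. By (2),
$$\|d_{k+1}\|^2-\|d_k\|^2+\|\delta d_k\|^2+2\langle x_{k+1},y_{k+1}\rangle=2\langle\hat z_k,\hat z_k-d_k\rangle.$$
Hence $\Sigma_d+2\Sigma_{xy}\le I_0+\sum_{k<T}\Phi_k$. Averaging over the downlink coins gives $\Phi_k=r_z\Phi_{k-1}+p_z\Psi_k$, where
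$$\Psi_k=2\mathbb E\langle z_k,z_k-\bar d_k\rangle-\frac{2r_z}{p_z}\mathbb E\langle\hat z_{k-1},\delta d_{k-1}\rangle.$$

For the first term, write $|v|_\Pi^2=v^\top\Pi v$. We use $\Pi^2\preceq\Pi$, the identity $p_d(\zeta_k-\bar d_k)=\bar\chi_k-r_d\,\delta\zeta_{k-1}$, and $\mathbb E|\delta\zeta_{k-1}|_\Pi^2\ge\mathbb E|\bar\chi_k|_\Pi^2$. These give
$$2\mathbb E\langle z_k,z_k-\bar d_k\rangle\le\frac{r_d}{p_d}\mathbb E\big(|\zeta_{k-1}|_\Pi^2-|\zeta_k|_\Pi^2\big)+\frac{1+p_d}{p_d}\mathbb E|\bar\chi_k|^2.$$

For the second term, let $S_k=\langle d_k,(I-K)d_k\rangle\ge0$. By (2), $d_{k+1}+d_k=2(x_{k+1}-y_{k+1})-3\delta d_k$. Since $Kx_{k+1}=(I-K)y_{k+1}$, completing a square yields
$$\begin{aligned}
\delta S_k-2\langle\hat z_k,\delta d_k\rangle&=2\|\delta d_k\|^2-\big\langle\delta d_k,(I-K)(4y_{k+1}+3\delta d_k)\big\rangle\\
&\le2\|\delta d_k\|^2+\tfrac43\langle x_{k+1},y_{k+1}\rangle.
\end{aligned}$$

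By (8), every partial sum $\sum_{k=1}^j\Psi_k$ with $j<T$ is therefore at most
$$\mathcal B=CI_0+\frac{r_z}{p_z}\Big(2\Sigma_d+\frac43\Sigma_{xy}\Big)+\frac{(1+p_d)r_d}{N(1-\sqrt{r_d})^2}\big(\sqrt{2I_0}+\sqrt{\Sigma_d}\big)^2.$$
Up to $CI_0$, the sum $\sum_{k<T}\Phi_k$ is a combination of these partial sums with nonnegative weights $p_zr_z^l$ of total at most one. Hence $\Sigma_d+2\Sigma_{xy}\le CI_0+\mathcal B$. The strict inequality in (b) gives $\Sigma_d+\Sigma_{xy}\le CI_0$, and (2) and (3) complete the proof. ∎

*Proof of Thm. 4.1.* Let $V(\Xi)=\sum_k\mathbb E\|\Xi_k\|^2$ for the linear system started at $\Xi$. This is a quadratic form with
$$\|\Xi\|^2\le V(\Xi)\le C\|\Xi\|^2/\theta.$$
One linear round reduces its expectation by $\|\Xi\|^2\ge\theta V(\Xi)/C$.

Now consider Algorithm 1, with $\Xi_*$ shifted to the origin. For small $V(\Xi_k)$, no threshold is exceeded in the next round. For each of the finitely many coin outcomes, the update differs from its linearization by $o(\|\Xi_k\|)$. Hence there is a $\nu>0$ such that no threshold is exceeded and
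$$\mathbb E[V(\Xi_{k+1})\mid\Xi_k]\le(1-\theta')V(\Xi_k)\quad\text{whenever }V(\Xi_k)\le\nu,$$
where $\theta'=\theta/(2C)$.

Start from a state with $V\le\nu/2$, and stop when $V>\nu$. The stopped process $(1-\theta')^{-k}V(\Xi_k)$ is a nonnegative supermartingale. With probability at least $1/2$ it is never stopped, and on that event it is almost surely bounded.

Runs of full rounds of any given length occur infinitely often. By Prop. 2.2, the state reaches $\{V\le\nu/2\}$ and returns there after every exit from $\{V\le\nu\}$. By the strong Markov property, almost surely some visit is followed by no exit. From then on no threshold is exceeded, and $V(\Xi_k)=O((1-\theta')^k)$. ∎

## D Proof of Thm. 4.2

Constants in this section may depend on $p_d,p_z,N$. We use two published results.

- **Furstenberg and Kesten (1960).** For i.i.d. matrices with $\mathbb E\log^+\|A_1\|<\infty$, the quantity $k^{-1}\log\|A_k\cdots A_1\|$ converges almost surely to the Lyapunov exponent $\inf_k k^{-1}\mathbb E\log\|A_k\cdots A_1\|$.
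- **Ransford (1995, Sec. 3.8).** A segment is non-thin at its endpoint. That is, if $\Gamma$ is subharmonic near $0\in\mathbb C$, then $\limsup_{\eta\downarrow0}\Gamma(\eta)=\Gamma(0)$ along real $\eta$.

Let $g$ be the indicator function of the first coordinate axis in $\mathbb R^2$. For $t\in(0,1)$, put
$$\mathbf n=(\sqrt t,\sqrt{1-t})^\top,\qquad K=(1-\eta)\mathbf n\mathbf n^\top+\eta(I-\mathbf n\mathbf n^\top).$$
For $\eta\in(0,\frac12)$, let
$$f^i(x)=\tfrac\rho2\,x^\top K(I-K)^{-1}x\quad\text{for all }i.$$
Each round is then a linear map, determined by which links transmit. Let $A_k(\eta)$ be the matrix determined by the coins of round $k$ alone. It is polynomial in $\eta$, so its Lyapunov exponent $\Gamma(\eta)$ is defined for all complex $\eta$. We first show that $\Gamma(0)>0$ for a suitable $t$.

### D.1 Reduction to $2\times2$ matrices

Let $\eta=0$. We regard $z$ and $\hat z^i$ as scalars. Let $D^i,\hat D^i$ be the first coordinates of $d^i,\hat d^i$, and let $Y^i=-\sqrt t\,\mathbf n^\top d^i$. Then (1) becomes
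$$Y_{k+1}^i=Y_k^i+t\hat z_k^i,\qquad D_{k+1}^i=(1-2t)\hat z_k^i-Y_k^i,\qquad z_k=\frac1N\sum_i\hat D_k^i. \tag{10}$$

After two consecutive full rounds, the state has the form
$$\hat z^i=z,\qquad Y^i=Y+c^i,\qquad \hat D^i=z-c^i,\qquad \textstyle\sum_ic^i=0.$$
The offsets $c^i$ cancel in all later averages. Thus $(z,Y)$ and the coins determine all later values of $z_k$ and $\bar Y_k$.

Group the rounds into consecutive pairs, and cut after each pair of full rounds. This gives i.i.d. blocks whose length $\ell$ has a geometric tail and mean $2\gamma^{-2N}$. A block acts on $(z,Y)$ by a matrix $M(t)$, whose entries are polynomials of degree at most $\ell$. From (10),
$$M(0)=\begin{pmatrix}1&-U\\0&1\end{pmatrix},\qquad 2\le U\le\ell,\qquad M_{21}'(0)=\ell.$$
Consequently,
$$\Lambda:=(\det M)'(0)=M_{11}'(0)+M_{22}'(0)+\ell U. \tag{11}$$

Put $t=s^2$ and $\varrho=(\mathbb E\ell/\mathbb EU)^{1/2}$. Let $\tilde M(s)$ be the block matrix in the coordinates $(z,Y/(s\varrho))$. For complex $|s|\le1$, one round multiplies the maximum norm of the rescaled state by at most $1+C|s|$. Hence $\|\tilde M(s)\|\le2e^{C\ell|s|}$. Cauchy's estimate on $|s|=1/\ell$ bounds the $j$th Taylor coefficients of $\tilde M$ and $\det\tilde M$ by $C\ell^j$. In particular, $|\Lambda|\le C\ell^2$.

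For real $s$, use the complex coordinate $\psi=z+\mathrm iY/(s\varrho)$, with conjugate $\psi^*$. Then $\tilde M\psi=\mathfrak a\psi+\mathfrak b\psi^*$ and $\det M=|\mathfrak a|^2-|\mathfrak b|^2$. For $\ell s\le\frac12$,
$$\mathfrak a=1+\mathrm isa+O(\ell^2s^2),\qquad \mathfrak b=\mathrm isb+O(\ell^2s^2), \tag{12}$$
where $a=\frac12(\ell/\varrho+\varrho U)$ and $b=\frac12(\ell/\varrho-\varrho U)$. By the choice of $\varrho$, $\mathbb Eb=0$.

**Lemma D.1.** *We have $\mathbb E\Lambda=\dfrac{\gamma(2\beta-1)}{(1-\beta)^2}\,\mathbb E\ell$ and $\mathbb Eb^2\ge(\beta\gamma)^{2N}/6$. Hence (5) implies $\mathbb E(\Lambda+b^2)>0$.*

*Proof.* Take $2j$ random rounds followed by two full rounds. Let $M^{(j)}(t)$ be the resulting matrix and $\Lambda^{(j)}=(\det M^{(j)})'(0)$. All determinants equal one at $t=0$, so $\Lambda^{(j)}$ is the sum of $\Lambda$ over the constituent blocks. The last block contributes $O(1)$ in expectation. The renewal–reward theorem therefore gives
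$$\mathbb E\Lambda^{(j)}/(2j)\to\mathbb E\Lambda/\mathbb E\ell.$$

Formula (11) also holds for $M^{(j)}$. Since the length is now deterministic, (11) is linear in the random entries, and so
$$\mathbb E\Lambda^{(j)}=(\det\mathbb EM^{(j)})'(0).$$
Moreover, $\mathbb EM^{(j)}=F_1\mathcal M^{2j}F_0$, where $F_0,F_1$ are polynomial in $t$ and independent of $j$. The matrix $\mathcal M$ describes the mean of (10):
$$Y^+=Y+tw,\qquad \zeta^+=r_d\zeta+p_d\big((1-2t)w-Y\big),\qquad w^+=r_zw+p_z\zeta^+.$$
Its characteristic polynomial is
$$(\lambda-1)^2(\lambda-\beta)+\gamma t\lambda(2\lambda-1).$$
The root near $\beta$ equals $\beta-\gamma\beta(2\beta-1)t/(1-\beta)^2+O(t^2)$. The three roots have product $\beta$, so the other two have product
$$\pi(t)=1+\frac{\gamma(2\beta-1)}{(1-\beta)^2}\,t+O(t^2).$$

At $t=0$, the second exterior power of $\mathcal M$ has eigenvalues $1,\beta,\beta$. Its leading eigenvalue $\pi(t)$ is thus simple. On a complex disc around zero,
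$$\det\mathbb EM^{(j)}=h(t)\pi(t)^{2j}+o(1)$$
uniformly as $j\to\infty$, with $h$ analytic. Setting $t=0$ shows $h(0)=1$. Differentiating gives $\mathbb E\Lambda^{(j)}=2j\pi'(0)+O(1)$, which proves the first claim.

A block of two full rounds has $(\ell,U)=(2,2)$. Two silent rounds followed by two full rounds give $(\ell,U)=(4,2)$. Both blocks have probability at least $(\beta\gamma)^{2N}$. Their values $b_1,b_2$ of $b$ satisfy $(b_2-b_1)(b_2-2b_1)=1$, so $\max\{b_1^2,b_2^2\}\ge1/6$. ∎

### D.2 A positive Lyapunov exponent

**Lemma D.2.** *Under (5), there are $t\in(0,1)$ and $\eta\in(0,\frac12)$ with $\Gamma(\eta)>0$.*

*Proof.* Let $\tau$ be small and $t\in[\tau/2,\tau]$. We exclude the countably many $t$ at which some block is singular. Call a block *long* if $\ell>\tau^{-1/4}$, and *short* otherwise. The contribution of long blocks to any moment of $\ell$ is $O(\tau^2)$.

Let $\psi_0=1$, let $\psi_j$ be its image after $j$ blocks, and put $\phi_j=\psi_j^*/\psi_j$. The next block is independent of $\phi_j$. If that block is short, (12) gives
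$$\phi_{j+1}=\phi_j\big(1-2\mathrm isa-\mathrm isb(\phi_j+\phi_j^*)+O(\ell^2s^2)\big).$$
Since $\mathbb Eb=0$ and $|\phi_j|=1$,
$$\mathbb E\phi_{j+1}^l=(1-2\mathrm ils\,\mathbb Ea)\,\mathbb E\phi_j^l+O(s^2),\qquad l=1,2.$$
Summing over $j$ and using $\mathbb Ea>0$ yields
$$\limsup_{J\to\infty}\Big|\frac1J\sum_{j<J}\mathbb E\phi_j^l\Big|=O(s),\qquad l=1,2. \tag{13}$$

On a short block, put $\epsilon=\mathfrak b/\mathfrak a$. Then
$$\begin{aligned}
\log\frac{|\psi_{j+1}|}{|\psi_j|}&=\tfrac12\log\det M-\tfrac12\log(1-|\epsilon|^2)+\log|1+\epsilon\phi_j|\\
&=\tfrac t2(\Lambda+b^2)+\operatorname{Re}\big(\epsilon\phi_j-\tfrac12\epsilon^2\phi_j^2\big)+O(\ell^3s^3).
\end{aligned}$$
Both $\mathbb E[\epsilon;\text{short}]$ and $\mathbb E[\epsilon^2;\text{short}]$ are $O(s^2)$. By (13), the terms containing $\phi_j$ contribute $O(s^3)$ on average.

On a long block, the increment is at least $\log|\det M|-\log\|\tilde M\|\ge\log|\det M|-C\ell$. Therefore
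$$\liminf_{J\to\infty}\frac{\mathbb E\log|\psi_J|}J\ge\frac t2\,\mathbb E(\Lambda+b^2)-C\tau^{3/2}+\mathbb E\big[\log|\det M(t)|;\text{long}\big]. \tag{14}$$

It remains to control the last term. Write $\det M(t)=\prod_l(1-t/t_l)$, with at most $2\ell$ factors. The average of $\log|1-t/t_l|$ over $[\tau/2,\tau]$ is at least
$$\frac2R\int_{R/2}^R\log|1-x|\,dx\ge-4,\qquad R=\tau/|t_l|.$$
The last term in (14) thus has average at least $-8\,\mathbb E[\ell;\text{long}]=-O(\tau^2)$. By Lemma D.1, the right side of (14) is positive for some $t$ once $\tau$ is small. We fix this $t$.

The block products then grow exponentially almost surely. They are fixed linear images of the products $A_k(0)\cdots A_1(0)$ at the block ends, and $\mathbb E\ell<\infty$. Hence $\Gamma(0)>0$.

Finally, the functions
$$\eta\mapsto2^{-j}\,\mathbb E\log\|A_{2^j}(\eta)\cdots A_1(\eta)\|$$
are subharmonic and decrease to $\Gamma$. Thus $\Gamma$ is subharmonic, and non-thinness gives an $\eta\in(0,\frac12)$ with $\Gamma(\eta)>0$. ∎

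### D.3 Proof of part (a)

Fix $t,\eta$ from Lemma D.2 and put $C_1=(1-\eta)/\eta$. The Hessian of $f^i$ has eigenvalues $\rho/C_1$ and $\rho C_1$. Both assumptions therefore hold when $C_1m\le\rho\le L/C_1$.

The admissible initial states form a subspace $\mathcal S$, parameterized by $d_0$. It contains the range of the matrix $A_{\rm full}$ of a full round.

Let $W$ be the product of the round matrices for any transmission pattern of finite length $j$. With positive probability, the coins produce a full round followed by this pattern. Since $\Gamma(\eta)>0$ and the rounds are i.i.d.,
$$\|A_k\cdots A_{j+1}WA_{\rm full}\|\to\infty\quad\text{almost surely}.$$
Consequently, the set
$$\mathcal S_W=\Big\{\Xi\in\mathcal S:\ \sup_k\|A_k\cdots A_{j+1}W\Xi\|<\infty\Big\}$$
is almost surely a proper subspace of $\mathcal S$. There are countably many patterns. By Fubini's theorem, almost every initial state almost surely lies in none of the $\mathcal S_W$.

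Suppose no threshold is exceeded after round $j$. Then $\Xi_k=A_k\cdots A_{j+1}W\Xi_0$, where $W$ describes the first $j$ rounds. This sequence is bounded by Prop. 2.2, so $\Xi_0\in\mathcal S_W$. Hence, for almost every $d_0$, almost surely some link exceeds its threshold infinitely often.

Each exceedance refreshes the held value. The signal on that link therefore takes pairs of values, at arbitrarily late times, that differ by more than the threshold. This proves
$$\limsup_ke_k\ge\tfrac12\min\{\Delta^d,\Delta^z\}.$$
If $z_k\to z_*$, then $\hat z_k^i\to z_*$, since every coin succeeds infinitely often. Equation (1) and $\|K\|<1$ would then give $e_k\to0$, a contradiction. ∎

### D.4 Proof of part (b)

Part (a) covers $C_1m\le\rho\le L/C_1$. For every other step-size, $\theta<C_1/\kappa$. It therefore suffices to show that the worst-case rate is never better than $1-\theta$. We take $n=1$ and all $d_0^i>0$.

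If $\theta=m/\rho$, let $f^i(x)=mx^2/2$ and $g=0$. Then $K=\theta/(1+\theta)\le\frac12$. The coefficients in (1) are nonnegative and sum to $1-K$. The minimum of all $d^i,\hat d^i,\hat z^i$ thus retains at least a fraction $1-\theta$ of its value in each round.

If $\theta=\rho/L$, let $f^i(x)=Lx^2/2$ and let $g$ be the indicator function of $\{0\}$. Then $d_{k+1}^i=d_k^i/(1+\theta)$.

In both cases, $e_k\ge(1-\theta)^k\min_id_0^i$. ∎
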